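# The Exact Cost of Tight Voltage Tolerances in Linearized Lossless Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—Capacitor and reactor banks change voltages in discrete steps. Liu et al. posed the choice of banks as minimizing switching cost plus a convex voltage penalty, and bounded the error of local search relative to the worst possible action. We determine how closely the optimal cost itself can be approximated, in the lossless decoupled linear model on arbitrary meshed networks. Suppose that the controller is excused $\tau_-$ switching steps of undervoltage and $\tau_+$ steps of overvoltage, and let $\sigma=\min(\tau_-,1)+\min(\tau_+,1)-1$. For penalties with a dead band, every approximation factor in $[1,1/\sigma)$ is NP-hard to achieve when $\sigma>0$, and every constant factor is NP-hard when $\sigma\le0$. Conversely, when $\sigma>0$, every factor above $1/\sigma$ is achievable in polynomial time, provided that switching costs are positive and the ratio between bank ratings is polynomially bounded. The algorithm rests on the fact that, in this model, any continuous dispatch can be matched within half a step at all buses at once.**

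***Index Terms*—Voltage control, hardness of approximation, discrepancy, rounding.**

## I. Introduction

Transmission operators regulate voltage largely by switching capacitor and reactor banks. Each operation wears the equipment and moves the voltage at many buses. Choosing a cheap set of operations that brings every bus into range is therefore a combinatorial problem with both upper and lower constraints.

Liu, Clark, Lee, Bushnell, Kirschen and Poovendran [1] formulated this problem with an objective $f$ that adds switching costs to a convex voltage penalty. Using submodularity, they proved that local search finds an action $x$ with essentially $M-f(x)\ge\frac13(M-f^*)$. Here $f^*$ is the optimum and $M$ is at least the cost of the worst action. This permits $f(x)$ to be as large as $2M/3$, even when a few operations would remove every violation.

We ask how far this guarantee can be strengthened toward one of the form $f(x)\le\rho f^*$. The answer depends on how precisely the voltage range is enforced. The natural unit is the *step*, the largest voltage change caused by one bank. We allow the controller a tolerance of $\tau_-$ steps downward and $\tau_+$ steps upward, compare it with an optimum that has no tolerance, and set

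$$\sigma=\min(\tau_-,1)+\min(\tau_+,1)-1. \tag{1}$$

Our results in the lossless decoupled linear model are as follows.

- **Lower bound.** For penalties with a dead band, including the one used in [1], achieving a constant factor $\rho\ge1$ is NP-hard whenever $\rho\sigma<1$. This holds with unit switching costs and two bank ratings.
- **Matching algorithm.** Every factor $\rho$ with $\rho\sigma>1$ is achievable, for any topology and any positive switching costs. The running time is polynomial in the input length and in the ratio of the largest to the smallest bank rating.
- **Half-step rounding.** For every continuous setting of the banks, some on/off setting has voltages within half a step of it at every bus.
- **Failure of local search.** On a three-bus system with $N$ banks, the algorithms of [1] can stop $\sqrt N/2$ steps outside a voltage range that is attainable.

With equal tolerances, the best factor is thus unbounded at half a step, $2$ at three quarters of a step, and $1$ at a full step. If overvoltage is ignored and $0<\tau_-\le1$, it is $1/\tau_-$. The lower bound carries over to the model of [1], which contains ours as a special case. The algorithm extends to that model with a rescaled step. We make no claim about the constant $1/3$ in the measure $M-f$.

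Earlier work is discussed in Section II, and the model is set up in Section III. Section IV contains the lower bound and the algorithm, Section V the three-bus example, and Section VI closing remarks. Proofs are in the appendix.

## II. Related Work

Discrete shunts have long been handled by heuristics built around a continuous optimal power flow [2], [3]. Tong et al. [4] recently applied a relax, round and resolve method to large transmission systems, without a worst-case guarantee. Zhou et al. [5] round discrete devices at random in a linear model. Their bound on the voltage variance grows with the number of devices. We are not aware of published matching upper and lower bounds for the problem of [1].

Rounding with small error in many linear forms is the subject of linear discrepancy [6]. For general matrices no constant error is possible. It is even NP-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt n)$ for $O(n)$ sets on $n$ elements [7]. Our reduction uses the hardness of nearly balanced hypergraphs, established for two-coloring by Austrin, Guruswami and Håstad [8] and strengthened by Guruswami and Lee [9].

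Our rounding procedure descends a quadratic energy, as Hopfield networks do [10]. The same energy appears in the analysis of continuous Volt/VAR control [11]. Combining energy minimization with a maximum principle is classical in potential theory, and we use it here to bound a rounding error.

To control costs we use a technique of Linhares and Swamy [12], in the form given by Swamy, Traub, Vargas Koch and Zenklusen [13, Corollary 2.3]. It turns a rounding procedure that ignores costs into one that trades cost against error. Our lower bound shows that the resulting trade-off is optimal for voltage control, even against the integer optimum. The nonlinear extension in Section IV-D uses a fixed-point argument in the style of [14], [15].

## III. System Model and Preliminaries

This section fixes the model and records two known facts.

### A. Power System Model

The network is connected. It has PQ buses $1,\dots,n$, a slack bus, and possibly PV buses. There are $N$ banks. Switching bank $j$ changes the reactive injection at its bus $i(j)$ by $q_j\ne0$, which may have either sign. An *action* is a vector $x\in\{0,1\}^N$ marking the banks that are switched.

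Let $B$ be the $n\times N$ matrix whose $j$th column has entry $q_j$ in row $i(j)$ and zeros elsewhere. As in [1], the deviations from the reference voltages after the action are

$$v(x)=v^0+DBx.$$

Here $v_i^0=V_i-V_{ref,i}$, and $D$ is the block of the inverse power flow Jacobian that maps reactive injections to voltage magnitudes.

Let $b_{il}=b_{li}>0$ be the susceptance of the line between buses $i$ and $l$. The grounded Laplacian $L$ is the symmetric $n\times n$ matrix defined by

$$(Lu)_i=\sum_l b_{il}(u_i-u_l),$$

where the sum runs over the neighbors of $i$, and $u_l=0$ at the slack and PV buses. Write $G=L^{-1}$.

The *lossless decoupled model* is the case $D=G$. It is the exact linearization of a lossless network at the flat operating point, where all magnitudes are $1$ and all angles are $0$. We assume $D=G$ except in Section IV-D. The *step* and the *rating ratio* are

$$\delta=\max_j|q_j|\,G_{i(j)i(j)},\qquad \kappa=\frac{\max_j|q_j|}{\min_j|q_j|}.$$

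For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum. Inequalities between vectors and scalars hold entrywise.

### B. Background on Potentials and Hypergraphs

The first fact is the discrete maximum principle.

**Lemma 1.** *Let $Lu=r$. If $\max_i u_i>0$, the maximum is attained at a bus with $r_i>0$. If $\min_i u_i<0$, the minimum is attained at a bus with $r_i<0$. Consequently $L$ is invertible and $0\le G_{il}\le G_{ll}$ for all $i,l$.*

In particular, $\delta$ is the largest change that one bank causes at any bus.

A set of vertices in a hypergraph is *independent* if it contains no edge. The second fact is the hardness theorem of Guruswami and Lee.

**Lemma 2** ([9])**.** *Fix integers $Q,k\ge2$ and $\varepsilon>0$. Given a $Qk$-uniform hypergraph on $m$ vertices, it is NP-hard to distinguish the following cases.*

*(i) The vertices can be colored with $k$ colors so that every color appears at least $Q-1$ times in every edge.*

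*(ii) Every independent set has at most $\varepsilon m$ vertices.*

## IV. Limits of Voltage Control

We first define approximation with tolerance. We then give the lower bound, the matching algorithm, and two extensions.

### A. Problem Formulation

The problem of [1] is to find

$$f^*=\min_{x\in\{0,1\}^N}f(x),\qquad f(x)=c^Tx+\lambda\sum_{i=1}^n h(v_i(x)).$$

Throughout, the data are rational, the switching costs $c_j$ and the weight $\lambda$ are positive, and $h$ is a fixed nonnegative convex function with finitely many rational polynomial pieces. We say that $h$ has a *dead band* if it vanishes exactly on $[-w,w]$ for some rational $w>0$. The penalty in the case study of [1] is of this kind:

$$h(v)=\left(\frac{\max(|v|-0.02,\,0)}{0.03}\right)^4. \tag{2}$$

Fix tolerances $\tau=(\tau_-,\tau_+)$, each a nonnegative rational or $\infty$. Let

$$h_\tau(v)=\inf\{h(v-\xi):-\tau_-\delta\le\xi\le\tau_+\delta\}, \tag{3}$$

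and let $f_\tau$ be $f$ with $h_\tau$ in place of $h$. This widens a dead band to $[-w-\tau_-\delta,\;w+\tau_+\delta]$.

**Definition 1.** *For $\rho\ge1$, an action $x$ is a $(\rho,\tau)$-solution if $f_\tau(x)\le\rho f^*$.*

For $\tau=(0,0)$ this is ordinary approximation.

### B. Lower Bound

**Theorem 1.** *Fix a penalty with a dead band, a weight $\lambda$, tolerances $\tau$, and $\rho\ge1$ with $\rho\sigma<1$. Finding a $(\rho,\tau)$-solution is NP-hard in the lossless decoupled model. This holds even with unit switching costs and at most two bank ratings, whose ratio depends only on $\rho$ and $\tau$.*

The idea can be seen on two buses with $\tau_\pm<1$ and $\sigma>0$. Attach a weakly connected bus behind a strongly connected one, and give each a bank worth one step. Suppose the target uses the first bank to an extent just below $1-\tau_+$, and the second to an extent just above $\sigma$. The upper tolerance forces the first bank to stay off. The second bus inherits this shortfall, so the lower tolerance forces its bank on. The controller then pays $1$ for that bank, where the target paid about $\sigma$. The reduction replaces each fractional bank by a hypergraph, so that the target becomes an integral action that is hard to find.

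We describe the construction for $0<\sigma<1/\rho$ and $\tau_-<1$. The appendix reduces all other cases to this one. For an integer $k$, set

$$a_0=\begin{cases}\lfloor(1-\tau_+)k\rfloor-5,&\tau_+<1,\\0,&\tau_+\ge1,\end{cases}\qquad a_1=\lceil\tau_-k\rceil+6-a_0.$$

As $k\to\infty$, we have $a_1/k\to\sigma\in(0,1)$. We can therefore fix $k\ge2$ with

$$0\le a_0,a_1\le k,\qquad \rho(a_1+1)<k-1. \tag{4}$$

Take a hypergraph on $\{1,\dots,m\}$ from Lemma 2, with $Q=k$ and $\varepsilon=1/k$. Define

$$s=\frac w3,\quad \eta=\frac1{72k^2},\quad h_0=\min\left\{h\!\left(w+\tfrac sk\right),h\!\left(-w-\tfrac sk\right)\right\},\quad T=\left\lceil\frac{km}{\lambda h_0}\right\rceil.$$

The PQ buses are listed in Table I, where $p$ ranges over vertices, $e$ over edges, and $t$ over $1,\dots,k$. Each bus $i$ has a weight $\pi_i$ and a set of parents. It is joined to its parents by lines of equal susceptance, and these susceptances sum to $\pi_i$. The initial deviations are set through the reference voltages.

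TABLE I: Buses of the hard instance

| Bus | Parents | $\pi_i$ | Bank $q_j$ | $v_i^0$ |
|---|---|---|---|---|
| Primary $(p,0)$ | slack bus | $1$ | $s$ | $0$ |
| Secondary $(p,t)$ | all primary buses | $\eta$ | $s\eta$ | $0$ |
| Upper monitor $(e,0)$, $T$ copies | $(p,0)$ for $p\in e$ | $\zeta$ | none | $w-s(a_0+2)/k$ |
| Lower monitor $(e,t)$, $T$ copies | $(p,t)$ for $p\in e$ | $\zeta$ | none | $-w-s(a_0+a_1-2)/k$ |

If $\tau_+\ge1$, we omit the upper monitors and the banks at primary buses, and put $x_{p,0}=0$. The weight $\zeta$ is $\eta^2$ divided by the number of monitors.

For an action $x$ and $0\le t\le k$, define the averages

$$\bar x=\frac1m\sum_p x_{p,0},\qquad x(e,t)=\frac1{k^2}\sum_{p\in e}x_{p,t}.$$

Let $U_i(x)$ equal $x_{p,0}$, $\;x_{p,t}+\bar x$, $\;x(e,0)$ and $x(e,t)+\bar x$ for the four rows of Table I, respectively. The next lemma says that the network computes these quantities almost exactly.

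**Lemma 3.** *For every action $x$ and PQ bus $i$,*

$$\left|\frac{(GBx)_i}{s}-U_i(x)\right|\le\frac1k,\qquad 0\le(GBx)_i\le w.$$

*Moreover, $\delta\le s(1+1/k)$.*

The proof of Theorem 1 shows that $f^*\le(a_1+1)m$ in case (i) of Lemma 2, while every action has $f_\tau(x)\ge(k-1)m$ in case (ii).

### C. Voltage Control Algorithm

The algorithm rounds a continuous dispatch. Let $z\in[0,1]^N$, and let $x$ be an action that agrees with $z$ wherever $z$ is integral. Call bank $j$ *high* if $q_j(x_j-z_j)>0$ and *low* if $q_j(x_j-z_j)<0$. Toggling a high bank reduces its injection by $|q_j|$, and toggling a low bank raises it by $|q_j|$.

---

**Algorithm 1** Rounding by local voltage errors.

**Input:** $z\in[0,1]^N$ and $\alpha,\beta\in[0,1]$ with $\alpha+\beta\ge1$.

1. Set $x_j=\lfloor z_j\rfloor$ for all $j$, and maintain $u=GB(x-z)$.
2. While some high bank $j$ has $u_{i(j)}>\beta\delta$, or some low bank $j$ has $u_{i(j)}<-\alpha\delta$, replace $x_j$ by $1-x_j$ for one such $j$.
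3. Return $x$.

---

**Lemma 4.** *Algorithm 1 terminates. Its output agrees with $z$ on the integral coordinates and satisfies*

$$-\alpha\delta\le GB(x-z)\le\beta\delta. \tag{5}$$

*If $\alpha+\beta>1$, it makes at most $2N(N+1)\kappa/(\alpha+\beta-1)$ toggles.*

Termination follows from the symmetry of $G$. The maximum principle then extends the local stopping rule to all buses, including those without banks. Taking $\alpha=\beta=\frac12$ gives half-step rounding. A single bank with $z=\frac12$ shows that this constant is optimal.

To account for costs, we first move the continuous dispatch in a cheap direction, following [13].

---

**Algorithm 2** Rounding with switching costs.

**Input:** $y\in[0,1]^N$, tolerances $\tau_\pm\le1$, and $\mu$ with $0<\mu<\sigma$.

1. Set $\alpha=\dfrac{\tau_--\mu\tau_+}{1-\mu^2}$ and $\beta=\dfrac{\tau_+-\mu\tau_-}{1-\mu^2}$.
2. Find $z\in[0,1]^N$ minimizing $c^Tz$ subject to $-\mu\beta\delta\le GB(z-y)\le\mu\alpha\delta$.
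3. Return the output of Algorithm 1 on $(z,\alpha,\beta)$.

---

**Lemma 5.** *Algorithm 2 solves one linear program and makes $O(N^2\kappa/(\sigma-\mu))$ toggles. Its output satisfies*

$$c^Tx\le\frac{c^Ty}{\mu},\qquad -\tau_-\delta\le GB(x-y)\le\tau_+\delta.$$

Applying Algorithm 2 to a near-minimizer of the convex function $f$ on $[0,1]^N$ matches the lower bound.

**Theorem 2.** *Fix $\tau$ and $\rho\ge1$ with $\rho\sigma>1$. In the lossless decoupled model, a $(\rho,\tau)$-solution can be found deterministically in time polynomial in the input length and $\kappa$.*

For a sense of scale, [1] uses a desired range of $\pm0.02$ p.u. and limits of $\pm0.05$ p.u. Suppose a continuous dispatch keeps all buses in the desired range. If $\delta\le0.03$ p.u., Algorithm 2 respects the limits with an arbitrarily small relative increase in switching cost. If $\delta=0.04$ p.u., it does so with a cost factor arbitrarily close to $2$.

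### D. Other Power Flow Models

Losses and angle differences make $D$ differ from $G$. Their effect on the guarantee is bounded by one computable number.

**Corollary 1.** *Let $D$ be arbitrary and put $\gamma=\|DL\|_\infty$. Fix $\tau_-=\tau_+=\tau_0\in(\frac12,1]$ and $\rho>1/(2\tau_0-1)$. The conclusion of Theorem 2 holds when $\delta$ is replaced by $\gamma\delta$ in (3).*

The rounding guarantee also extends to nonlinear reactive power flow under moderate loading. For a lossless network with angle differences neglected, the equations at the PQ buses are

$$V_i\sum_l b_{il}(V_i-V_l)=Y_i(x)V_i^2-d_i. \tag{6}$$

The slack and PV voltages are fixed, and $d_i$ is the reactive demand. The shunt susceptance is $Y_i(x)=Y_i^0+\sum_{j:\,i(j)=i}C_jx_j$, where $C_j\ne0$ is the signed change made by bank $j$. Fix a voltage floor $\underline V>0$, and measure the loading by

$$\nu=\|G\ell\|_\infty,\qquad \ell_i=\max_{x\in\{0,1\}^N}|Y_i(x)|+|d_i|/\underline V^2.$$

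**Proposition 1.** *Suppose that $\nu<1$ and that (6) has a positive solution $V^y$ at $y\in[0,1]^N$. Run Algorithm 2 on $y$ with $q_j=C_jV^y_{i(j)}$ and $\tau_\pm=\tau_0\in(\frac12,1]$. Put $R=\tau_0\delta/(1-\nu)$. If $V^y_i\ge\underline V+R$ at every PQ bus, then (6) has a solution $V$ at the returned action with $\|V-V^y\|_\infty\le R$.*

## V. Case Study: Three-Bus System

The algorithms of [1] switch one bank at a time as long as the predicted value of $f$ decreases. They then return the better of the resulting action and its complement. This section shows that no finite tolerances give them a bounded factor.

Let $K\ge3$ be an integer. Join each of two PQ buses to the slack bus with susceptance $K/(2K-1)$, and join them to each other with susceptance $K(K-1)/(2K-1)$. Then

$$G=\begin{pmatrix}1&1-1/K\\1-1/K&1\end{pmatrix}.$$

Put $\delta=0.06/K$. Each PQ bus has $K^2$ banks with $q_j=\delta$ and $K^2$ banks with $q_j=-\delta$, so $N=4K^2$ and $\kappa=1$. We use unit costs, the penalty (2), and $v^0=(0.08,-0.08)$.

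**Proposition 2.** *For every $\lambda>0$, this instance has an action with zero penalty and cost $2K^2$. Both algorithms of [1] switch nothing, leaving both buses $K=\sqrt N/2$ steps outside the dead band. If $K\ge2\max(\tau_-,\tau_+)$, then $f_\tau(0)/f^*\ge\lambda/K^2$.*

This ratio is unbounded in $\lambda$. On the same instances, Theorem 2 gives any fixed factor above $1$ with a tolerance of one step.

## VI. Conclusion

We have determined the approximation threshold of the problem of [1] as a function of the voltage tolerance. The result holds in the lossless decoupled model, for dead-band penalties, positive switching costs and polynomially bounded rating ratio. Unless P = NP, the threshold is $1/\sigma$ when $\sigma>0$, and no constant factor is possible otherwise.

We have not decided whether the factor $1/\sigma$ itself is attainable, or whether the dependence of the running time on $\kappa$ is needed. The extensions in Section IV-D are upper bounds only, and we have not evaluated $\gamma$ or $\nu$ on test systems.

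## Appendix

*Proof of Lemma 1.* Suppose $\max_i u_i>0$, and let $S$ be the set of PQ buses attaining it. Terms from lines inside $S$ cancel, so

$$\sum_{i\in S}r_i=\sum_{i\in S,\;l\notin S}b_{il}(u_i-u_l).$$

Every line leaving $S$ contributes a positive term, and such a line exists by connectivity. Hence $r_i>0$ for some $i\in S$. Applying this to $-u$ gives the second claim. Taking $r=0$ gives invertibility. Taking $r$ to be the $l$th unit vector gives $0\le G_{il}\le G_{ll}$. □

*Proof of Lemma 3.* Define an $n\times n$ matrix $P$ as follows. If $l$ is a parent of $i$, then $P_{il}$ is the reciprocal of the number of parents of $i$. Otherwise $P_{il}=0$. Separating the lines to parents from the lines to children gives

$$L=\operatorname{diag}(\pi)(I-P+E),\qquad (Eu)_i=\frac1{\pi_i}\sum_l\pi_lP_{li}(u_i-u_l).$$

The monitors have total weight $\eta^2$. Hence $\pi_i^{-1}\sum_l\pi_lP_{li}$ is at most $k\eta+\eta^2$ at a primary bus, at most $\eta$ at a secondary bus, and zero at a monitor. It follows that

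$$\|E\|_\infty\le4k\eta=\frac1{18k}.$$

Also $P^3=0$ and $\|P\|_\infty\le1$, so $(I-P)^{-1}=I+P+P^2$ has norm at most $3$. The Neumann series gives

$$\|(I-P+E)^{-1}-(I-P)^{-1}\|_\infty\le\frac{9\|E\|_\infty}{1-3\|E\|_\infty}\le\frac1k.$$

Extend $x$ by zeros to a vector $\hat x$ on all PQ buses. Then $Bx=s\operatorname{diag}(\pi)\hat x$, and therefore $GBx=s(I-P+E)^{-1}\hat x$. By inspection, $U(x)=\hat x+PU(x)$, so $U(x)=(I-P)^{-1}\hat x$. This proves the first bound.

Lemma 1 gives $GBx\ge0$. Since $U_i\le2$, we also have $GBx\le3s=w$. Finally, if only bank $j$ is switched, then $U_{i(j)}=1$, which gives $\delta\le s(1+1/k)$. □

*Proof of Theorem 1.* Raising a tolerance can only decrease $f_\tau$. Since $\sigma$ increases continuously to $1$ as the tolerances grow, we may assume $0<\sigma<1/\rho$. Then $\sigma<1$, so one tolerance is below $1$. Negating all $q_j$ and $v_i^0$ exchanges the roles of the two tolerances, and the argument below treats the two sides of the dead band alike. We may thus assume $\tau_-<1$ and use the instance of Section IV-B, which has polynomial size.

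Call an action *admissible* if

- every upper monitor has $v_i(x)<w+\tau_+\delta+s/k$, and
- every lower monitor has $v_i(x)>-w-\tau_-\delta-s/k$.

By convexity, a monitor that violates its condition has $h_\tau(v_i(x))\ge h_0$. A monitor has no bank, so its voltage change is the average of those of its parents. All $T$ copies of a monitor therefore have the same deviation, and

$$f_\tau(x)\ge\lambda Th_0\ge km\quad\text{for every inadmissible }x. \tag{7}$$

*Case (i) of Lemma 2.* In each edge, any $a$ colors together occupy at least $a(k-1)$ and at most $k^2-(k-a)(k-1)$ vertices. Their share of the edge thus lies between $(a-1)/k$ and $(a+1)/k$.

Switch the primary banks in the $a_0$ largest color classes. For each $t\ge1$, switch the banks $(p,t)$ in the $a_1$ smallest classes. The cost is at most $m+k\cdot a_1m/k=(a_1+1)m$, and

$$\bar x\ge\frac{a_0}k,\qquad x(e,0)\le\frac{a_0+1}k,\qquad x(e,t)\ge\frac{a_1-1}k\quad(t\ge1).$$

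Lemma 3 now places every bus in the dead band:

- At primary and secondary buses, $v_i\in[0,w]$.
- At upper monitors, $0\le(GBx)_i\le s(a_0+2)/k$, so $v_i\in[0,w]$.
- At lower monitors, $s(a_0+a_1-2)/k\le(GBx)_i\le w$, so $v_i\in[-w,0]$.

Hence $f^*\le(a_1+1)m$. By (4) and (7), every $(\rho,\tau)$-solution is admissible and switches fewer than $(k-1)m$ banks.

*Case (ii) of Lemma 2.* Let $x$ be admissible. We first show that $\bar x\le1/k$. This is immediate if $\tau_+\ge1$. Otherwise $\tau_+\delta\le s(\tau_++1/k)$, so at each upper monitor

$$\frac{(GBx)_i}s<\tau_++\frac{a_0+4}k.$$

By Lemma 3, $x(e,0)<\tau_++(a_0+5)/k\le1$ for every edge $e$. The switched primary banks therefore form an independent set, and $\bar x\le1/k$.

Similarly $\tau_-\delta\le s(\tau_-+1/k)$, so at each lower monitor

$$\frac{(GBx)_i}s>\frac{a_0+a_1-4}k-\tau_-.$$

Lemma 3 and the definition of $a_1$ give

$$x(e,t)+\bar x>\frac{a_0+a_1-5}k-\tau_-\ge\frac1k.$$

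Thus $x(e,t)>0$ for every $e$ and every $t\ge1$. For each such $t$, the unswitched banks $(p,t)$ form an independent set. Hence $x$ switches at least $k(1-1/k)m=(k-1)m$ banks.

Given a $(\rho,\tau)$-solution, we can therefore distinguish the two cases in polynomial time. We test whether it is admissible and switches fewer than $(k-1)m$ banks. □

*Proof of Lemma 4.* A bank with integral $z_j$ is neither high nor low, so it is never toggled. Put $r=B(x-z)$, so that $u=Gr$, and define

$$\Phi=\frac12r^TGr-\frac{(\beta-\alpha)\delta}2\sum_i r_i.$$

Suppose the algorithm toggles a high bank $j$ at bus $i$. Since $G$ is symmetric and $|q_j|G_{ii}\le\delta$, the change in $\Phi$ is

$$|q_j|\left(-u_i+\frac{|q_j|G_{ii}}2+\frac{(\beta-\alpha)\delta}2\right)<-\frac{|q_j|\delta}2(\alpha+\beta-1).$$

For a low bank, the change is

$$|q_j|\left(u_i+\frac{|q_j|G_{ii}}2-\frac{(\beta-\alpha)\delta}2\right)<-\frac{|q_j|\delta}2(\alpha+\beta-1).$$

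So $\Phi$ strictly decreases, and the algorithm terminates.

Lemma 1 gives $\|u\|_\infty\le N\delta$. Also $\|r\|_1\le N\max_j|q_j|$ and $|\beta-\alpha|\le1$. Hence

$$|\Phi|\le\tfrac12N(N+1)\,\delta\max_j|q_j|$$

throughout, which yields the bound on the number of toggles.

Suppose that $\max_i u_i>\beta\delta$ at termination. By Lemma 1, the maximum is attained at a bus with $r_i>0$. That bus has a high bank, which contradicts the stopping rule. Likewise, if $\min_i u_i<-\alpha\delta$, some minimizing bus has a low bank, again a contradiction. This proves (5). □

*Proof of Lemma 5.* Since $\mu<\sigma\le\min(\tau_-,\tau_+)$ and $\tau_\pm\le1$, both $\alpha$ and $\beta$ are positive. They satisfy

$$\alpha+\mu\beta=\tau_-,\qquad \beta+\mu\alpha=\tau_+,\qquad \alpha+\beta-1=\frac{\sigma-\mu}{1+\mu}>0.$$

In particular $\alpha,\beta\le1$, so Lemma 4 applies and bounds the number of toggles. The linear program is feasible at $z=y$. Adding its constraints to (5) gives the voltage bound.

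The cost argument is that of [13]. Since $x$ agrees with $z$ on the integral coordinates, $z'=z+\varepsilon(z-x)$ lies in $[0,1]^N$ for some $\varepsilon>0$. By (5),

$$-(\mu+\varepsilon)\beta\delta\le GB(z'-y)\le(\mu+\varepsilon)\alpha\delta.$$

Hence $(\mu z'+\varepsilon y)/(\mu+\varepsilon)$ is feasible for the linear program, and its cost is at least $c^Tz$. Rearranging gives

$$\mu\,c^Tx\le c^Ty-(1-\mu)c^Tz\le c^Ty.\qquad\square$$

*Proof of Theorem 2.* Replace each tolerance by its minimum with $1$. This preserves $\sigma$ and can only increase $f_\tau$. Fix rationals $\mu\in(0,\sigma)$ and $\varepsilon>0$ with $(1+\varepsilon)/\mu\le\rho$.

The ellipsoid method [16] minimizes the convex function $f$ over $[0,1]^N$ to additive accuracy $\varepsilon\min_jc_j$ in polynomial time. Let $y$ be the better of its output and $0$. If the action $0$ is optimal, then $f(y)\le f^*$. Otherwise $f^*\ge\min_jc_j$. In both cases $f(y)\le(1+\varepsilon)f^*$.

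Apply Algorithm 2 to $y$. By Lemma 5 and (3), $h_\tau(v_i(x))\le h(v_i(y))$ for every $i$. Therefore

$$f_\tau(x)\le\frac{c^Ty}\mu+\lambda\sum_i h(v_i(y))\le\frac{f(y)}\mu\le\rho f^*.\qquad\square$$

*Proof of Corollary 1.* The function $f$ is convex for every $D$. Choose $y$ as in the previous proof and run Algorithm 2, still using $G$. Since

$$v(x)-v(y)=(DL)\,GB(x-y),$$

Lemma 5 gives $\|v(x)-v(y)\|_\infty\le\gamma\tau_0\delta$. The rest of that proof is unchanged. □

*Proof of Proposition 1.* Write $V=V^y+\xi$ on the PQ buses. Divide (6) by $V_i$ and subtract the corresponding equation at $y$. The result is $\xi=\Psi(\xi)$, where

$$\Psi(\xi)=GB(x-y)+Gg(\xi),\qquad g_i(\xi)=\left(Y_i(x)+\frac{d_i}{V_i^y(V_i^y+\xi_i)}\right)\xi_i.$$

If $\|\xi\|_\infty\le R$, both voltages in the denominator are at least $\underline V$, so $|g_i(\xi)|\le\ell_iR$. Since $G$ is entrywise nonnegative, Lemma 5 gives

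$$\|\Psi(\xi)\|_\infty\le\tau_0\delta+\nu R=R.$$

Thus the continuous map $\Psi$ sends $[-R,R]^n$ into itself, and Brouwer's theorem provides a fixed point. □

*Proof of Proposition 2.* Switch all negative banks at bus 1 and all positive banks at bus 2. This costs $2K^2$ and changes the voltages by $(-K\delta,K\delta)=(-0.06,0.06)$, so the penalty vanishes.

Initially, each bus is $K$ steps from the dead band. Up to order, one switch changes these two distances to either

$$(K+1,\;K-1+1/K)\qquad\text{or}\qquad(K-1,\;K+1-1/K).$$

The first pair sums to more than $2K$, so by convexity its fourth powers sum to more than $2K^4$. For the second pair, the tangent to the fourth power at $K+1$ gives

$$(K-1)^4+(K+1-1/K)^4\ge2K^4+12K^2+2-\frac{4(K+1)^3}K>2K^4,$$

because $(1+1/K)^3\le3$ for $K\ge3$. Hence no single switch decreases $f$.

The complement of the empty action switches every bank, which adds cost and changes no voltage. The non-adaptive algorithm of [1] therefore returns $x=0$. The adaptive algorithm updates its model only after a switch, so it does the same.

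If $K\ge2\max(\tau_-,\tau_+)$, both buses remain at least $0.03$ p.u. outside the widened band. Thus $f_\tau(0)\ge2\lambda$, while $f^*\le2K^2$. □
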